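# The Price of No Confounding: Increasing Complexity in Pearl's Causal Hierarchy without Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

For languages without a summation operator, satisfiability is known to be equally hard on the probabilistic, interventional, and counterfactual layers of Pearl's Causal Hierarchy (PCH). These results allow arbitrary hidden confounding. We ask what happens when confounding is assumed to be absent and the causal graph remains unknown.

We show that the layers then separate, even for formulas that only compare single probabilities. Under Pearl's assumption of independent errors, satisfiability on the three layers is $\mathsf{NP}$-, $\exists\mathbb R$-, and $\mathsf{NEXP}$-complete. Under Robins' weaker single-world assumption, the first two complexities are the same, but the counterfactual layer is complete for $\mathsf{succ}\text{-}\exists\mathbb R$. In both cases, counterfactual reasoning is *unconditionally* harder than probabilistic reasoning. Very few interventions are needed. One binary treatment gives $\mathsf{NEXP}$-completeness under the first assumption and $\mathsf{PSPACE}$-completeness under the second, where two treatments already reach $\mathsf{succ}\text{-}\exists\mathbb R$. We also classify the languages with addition, multiplication, and summation.

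## 1 Introduction

Pearl's Causal Hierarchy sorts statements about a Structural Causal Model (SCM) into three layers (Pearl, 2009; Bareinboim et al., 2022). A probabilistic term such as $\mathbb P(Y{=}1)$ asks how many patients recover. An interventional term such as $\mathbb P([X{=}1]Y{=}1)$ asks how many would recover if all were treated. A counterfactual term such as $\mathbb P([X{=}1]Y{=}1\wedge[X{=}0]Y{=}0)$ asks how many would recover with the treatment but not without it. The satisfiability problem asks whether given constraints on such terms hold in some model. Its complement captures the task of deciding whether a conclusion follows from given assumptions.

One of the most common assumptions in causal inference is that there is *no unmeasured confounding* among the variables under study. It has two standard formalizations.

- In Pearl's Markovian models, also called NPSEM-IE, the mechanisms have *independent errors* (IE).
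- In Robins' FFRCISTG models, independence is required only within each *single world* (SW) (Robins, 1986; Richardson & Robins, 2013).

For a treatment $X$, a mediator $M$, and an outcome $Y$, the first assumption makes the potential outcomes $M(x)$ and $Y(x',m)$ independent for all $x,x'$. The second does so only for $x=x'$. The choice between them has long been debated, since the additional independences identify natural direct effects but cannot be tested by experiments on the given variables (Shpitser et al., 2020).

We study what these assumptions do to the complexity of reasoning. The input is just a formula, with no graph or causal order, and the question is whether it has an unconfounded model.

**Related Work.** Fagin et al. (1990) prove that probabilistic satisfiability for basic and linear terms is $\mathsf{NP}$-complete. Mossé et al. (2022) extend this to the higher layers and obtain $\exists\mathbb R$-completeness on all layers for polynomial terms. Van der Zander et al. (2023) add a summation operator and introduce $\mathsf{succ}\text{-}\exists\mathbb R$, a class developed further by Bläser et al. (2024).

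Our starting point is the work of Dörfler et al. (2025). For linear terms *with summation*, they prove completeness for $\mathsf{NP}^{\mathsf{PP}}$, $\mathsf{PSPACE}$, and $\mathsf{NEXP}$ on the three layers. This increase is conditional, since no two of these classes are known to differ.

The results above permit arbitrary confounding. Closest to our setting, Bläser et al. (2025) study Markovian models whose graph is part of the input, for languages with summation. Ganian et al. (2025) give parameterized algorithms for PCH satisfiability. Han et al. (2022) show that, in fully specified models, counterfactual inference is no harder than probabilistic inference in terms of treewidth. Explicit independence statements are a known source of hardness (Ibeling et al., 2023; Makowski, 2024; Bläser et al., 2024), but our basic languages contain no such statements. We know of no earlier complexity classification for single-world models.

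**Our Contribution.** The classes involved satisfy

$$\mathsf{NP}\subseteq\exists\mathbb R,\ \mathsf{NP}^{\mathsf{PP}}\subseteq\mathsf{PSPACE}\subseteq\mathsf{NEXP}\subseteq\mathsf{succ}\text{-}\exists\mathbb R .$$

- We determine the exact complexity on every layer, for all six languages of Dörfler et al. and both assumptions (Table 1). It increases across the PCH without any arithmetic in the formulas.
- For basic and linear terms, we classify the counterfactual layer by the number of *treatments*, i.e., variables on which the formula intervenes (Table 2). The two assumptions change places: IE gives the higher class for one treatment, and SW for two.
- We obtain separations between layers that need no complexity assumption (Corollary 13). To our knowledge, they are the first in this line of work.

| Terms | $\mathcal L_1$ (IE, SW) | $\mathcal L_2$ (IE, SW) | $\mathcal L_3$ (IE) | $\mathcal L_3$ (SW) |
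|---|---|---|---|---|
| basic, lin | NP | **∃ℝ** | **NEXP** | **succ-∃ℝ** |
| poly | ∃ℝ | ∃ℝ | **NEXP** | **succ-∃ℝ** |
| basic, lin with Σ | $\mathrm{NP}^{\mathrm{PP}}$ | PSPACE | NEXP | **succ-∃ℝ** |
| poly with Σ | succ-∃ℝ | succ-∃ℝ | succ-∃ℝ | succ-∃ℝ |

*Table 1: Completeness results for unconfounded models (Proposition 3 and Theorems 5, 7, and 12). Bold entries mark a change from arbitrary SCMs.*

| Models | no treatment | one treatment | two or more |
|---|---|---|---|
| arbitrary (known) | NP | NP | NP |
| IE | NP | **NEXP** | **NEXP** |
| SW | NP | **PSPACE** | **succ-∃ℝ** |

*Table 2: Completeness results for $\mathcal L_3$ with basic or linear terms and no summation (Theorems 7, 10, and 12).*

**Structure of the Paper.** Sec. 2 fixes the definitions. Sec. 3 treats independent errors layer by layer, and its results on the first two layers also cover SW models. Sec. 4 treats counterfactuals in SW models. The reductions are given in the main text, and the upper bounds outlined there are proved in full in Appendix A.

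## 2 Preliminaries

### 2.1 The Languages and the Unconfounded Models

We use the languages of Dörfler et al. (2025), with binary variables throughout. An *intervention* $\alpha$ assigns values to a set of distinct variables. Events on Layer 1 are propositional formulas $\delta$ over atoms $X{=}x$. Events on Layer 2 have the form $[\alpha]\delta$, and events on Layer 3 are Boolean combinations of these.

A *basic* term, or *primitive*, is the probability of an event. *Linear* terms also allow addition, and *polynomial* terms allow subtraction and multiplication as well. The suffix $\langle\Sigma\rangle$ adds the operator $\sum_x$, whose dummy variable $x\in\{0,1\}$ may be used as a value in atoms and interventions. For each of the six resulting labels $*$, the language $\mathcal L_i^*$ consists of Boolean combinations of inequalities between terms of Layer $i$.

An SCM over $\mathbf X=\{X_1,\dots,X_n\}$ has a causal order, and it computes each $X_i$ from its predecessors and the exogenous variables. Fixing the exogenous variables turns the mechanism of $X_i$ into a Boolean function $f_i$ of the predecessors. We therefore regard an SCM as a causal order together with a random *table* $f=(f_1,\dots,f_n)$. For $\mathbf x\in\{0,1\}^n$, we write $f_i(\mathbf x)$ for $f_i$ applied to the relevant coordinates of $\mathbf x$.

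Under an intervention $\alpha$, the variables set by $\alpha$ take their assigned values, and the others are computed in causal order. We write $V(\alpha)$ for the resulting value of a variable or tuple $V$. When there is only one treatment, we write $V(0)$ and $V(1)$.

Following Shpitser et al. (2020, Eqs. (5) and (6)), we call a model

- an **IE model** if the random functions $f_1,\dots,f_n$ are mutually independent;
- an **SW model** if, for each fixed $\mathbf x$, the random bits $f_1(\mathbf x),\dots,f_n(\mathbf x)$ are mutually independent.

Every IE model is an SW model. Since a mechanism may ignore some predecessors, these definitions cover all acyclic graphs on $\mathbf X$.

Any propositional condition on values $V(\alpha)$ is a Layer 3 event. Basic formulas can say that an event holds *surely* (with probability one) or has positive probability, by comparing it with a tautology or a contradiction. They can say that a bit is *fair* by comparing the probabilities of its two values. We write $e_i$ for the $i$th unit vector, $\mathbf 0$ for the zero vector, and $\perp$ for independence.

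### 2.2 Satisfiability Problems and Complexity Classes

For $\mathcal C\in\{\mathrm{IE},\mathrm{SW}\}$, the problem $\mathrm{SAT}^*_{\mathcal L_i}(\mathcal C)$ asks whether a given $\varphi\in\mathcal L_i^*$ holds in some $\mathcal C$ model over the variables occurring in $\varphi$. Additional variables are excluded because they could act as hidden confounders. All reductions are polynomial-time many-one reductions.

The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals (ETR). The class $\mathsf{succ}\text{-}\exists\mathbb R$ is defined in the same way from sentences described by Boolean circuits. We use the following results.

- $\exists\mathbb R$ is nondeterministic polynomial time on a real RAM (Erickson et al., 2020). Likewise, $\mathsf{succ}\text{-}\exists\mathbb R$ is nondeterministic exponential time on a real RAM, and $\exists\mathbb R\ne\mathsf{succ}\text{-}\exists\mathbb R$ (Bläser et al., 2024, Lemma 2 and Corollary 5).
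- ETR is in $\mathsf{PSPACE}$ (Canny, 1988). A sentence of length $L$ with $k$ variables and $s$ polynomials of degree at most $d\ge2$ can be decided in time $L^{O(1)}(sd)^{O(k)}$ (Renegar, 1992).
- Solvability in $[-1/8,1/8]$ of a system of equations of the forms $x=1/8$, $x+y=z$, and $xy=z$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2018). It is $\mathsf{succ}\text{-}\exists\mathbb R$-complete if circuits compute the variable indices of the $j$th equation of each type from $j$ (van der Zander et al., 2023, Lemmas 6.3 and 6.4).

Multiplying the unknowns of such a system by 8 gives unknowns $\mu_i\in[-1,1]$ and equations

$$h_j\big(\mu_{i_1(j)},\mu_{i_2(j)},\mu_{i_3(j)}\big)=0,\qquad h_j(a,b,c)\in\{a-1,\ a+b-c,\ ab-8c\}.\tag{1}$$

In the succinct case, we may repeat equations so that $j$ ranges over $\{0,1\}^N$ and one circuit computes $h_j$ and its three indices. Each equation can be tested with coins.

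**Fact 1.** *Let $Z_1,Z_2,Z_3,R$ be independent, where $Z_t$ is a bit with $\mathbb E(-1)^{Z_t}=a_t$ and $R$ is uniform on $\{0,\dots,31\}$. Then the event*

$$G_j:\quad R<16+h_j\big((-1)^{Z_1},(-1)^{Z_2},(-1)^{Z_3}\big)$$

*has probability $1/2+h_j(a_1,a_2,a_3)/32$.*

*Proof.* On $\{\pm1\}^3$, the polynomial $h_j$ takes integer values of absolute value at most 9. The probability is thus $(16+\mathbb E h_j)/32$, and $h_j$ is affine in each argument. ∎

## 3 The Increasing Complexity of Satisfiability for Models with Independent Errors

### 3.1 The Probabilistic (Observational) Level

We begin with the g-formula of Robins (1986), also known as the truncated factorization.

**Fact 2.** *In an SW model, let $\alpha$ set the variables with indices in $S$, and let $\mathbf x$ agree with $\alpha$. Then*

$$\mathbb P([\alpha]\,\mathbf X{=}\mathbf x)=\prod_{i\notin S}P\big(f_i(\mathbf x)=x_i\big).\tag{2}$$

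*Proof.* We have $\mathbf X(\alpha)=\mathbf x$ exactly when $f_i(\mathbf x)=x_i$ for all $i\notin S$. These events are independent. ∎

Number the variables in causal order. We call a string $w\in\{0,1\}^{i-1}$ a *node* of level $i$ and put $p_w=P(f_i(w)=1)$. Every family of numbers $p_w\in[0,1]$ is realized by a *fully independent* table, in which all entries $f_i(w)$ are drawn independently. This is an IE model.

**Proposition 3.** *An $\mathcal L_1^*$ formula has an IE model if and only if it has any model. An $\mathcal L_2^*$ formula has an IE model if and only if it has an SW model.*

*Proof.* By the chain rule and (2), every distribution of $\mathbf X$ is produced by a fully independent table. For the second claim, (2) shows that the Layer 2 probabilities of an SW model depend only on the $p_w$. ∎

The first column of Table 1 thus follows from Fagin et al. (1990), Mossé et al. (2022), Dörfler et al. (2025), and Bläser et al. (2024, Theorem 6).

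### 3.2 The Interventional (Causal) Level

Interventions give access both to the products in (2) and to their factors. This supplies the multiplication that basic terms lack.

**Lemma 4.** *$\mathrm{SAT}^{base}_{\mathcal L_2}(\mathrm{IE})$ is $\exists\mathbb R$-hard.*

*Proof.* Given an explicit system (1), take a tuple $\mathbf S$ with one variable per equation. Take eight further variables: $Z_1,Z_2,Z_3$ and the five bits of $R$. For one of these eight variables $V$ and an assignment $w$ to the other seven, put $\pi(j,V,w)=\mathbb P([\mathbf S{=}e_j,w]\,V{=}1)$. We require:

1. $\pi(j,V,w)=1/2$ for every bit $V$ of $R$ and all $j,w$;
2. $\pi(j,Z_t,w)=\pi(j',Z_{t'},w')$ for all $w,w'$, whenever $i_t(j)=i_{t'}(j')$;
3. $\mathbb P([\mathbf S{=}e_j]\,G_j)=\mathbb P([\mathbf S{=}e_j]\,\neg G_j)$ for all $j$.

This is a basic formula of polynomial size. In a model, condition 2 allows us to define $\mu_{i_t(j)}=1-2\pi(j,Z_t,w)$. By (2), the eight variables are independent under $[\mathbf S{=}e_j]$, with the prescribed biases. Fact 1 and condition 3 now give (1).

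Conversely, given a solution, place $\mathbf S$ first. When $\mathbf S=e_j$, let the eight variables be independent coins with these biases. This IE model satisfies all three conditions. ∎

**Theorem 5.** *For both IE and SW models, interventional satisfiability is $\exists\mathbb R$-complete for basic, linear, and polynomial terms. It is $\mathsf{PSPACE}$-complete for basic and linear terms with summation.*

*Proof idea:* No product in (2) contains two nodes of the same level. Hence all but polynomially many $p_w$ can be made 0 or 1, one level at a time. Without summation, only polynomially many nodes then matter. With summation, a depth-first traversal collects the coefficients of a polynomial-size ETR sentence. See Appendix A.1. ∎

### 3.3 The Counterfactual Level

Consider one treatment $T$, and call the outcomes under $[T{=}0]$ and $[T{=}1]$ *world 0* and *world 1*. With independent errors, the early mechanisms of one individual can be combined with the late mechanisms of another. We use this to double the set of possible outcomes $n$ times, so that a short formula constrains an exponentially large object.

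The doubling is reminiscent of a construction of Hązła et al. (2016) for parallel repetition. We also use the observation that two parties who must always agree can only output a constant if their joint support is connected (Gács & Körner, 1973). Like Dörfler et al. (2025), we enforce a causal order with auxiliary variables, but we have to do so without further interventions.

**Lemma 6.** *$\mathrm{SAT}^{base}_{\mathcal L_3}(\mathrm{IE})$ is $\mathsf{NEXP}$-hard. This holds even for conjunctions of statements $\mathbb P(\psi)=1$ and $\mathbb P(\psi)>0$ that refer only to the interventions $[T{=}0]$ and $[T{=}1]$.*

*Proof.* We reduce from dependency quantified Boolean formulas. An instance consists of a propositional formula $\gamma(q_1,\dots,q_n,y_1,\dots,y_k)$, with $k\geq1$, and sets $\Delta_1,\dots,\Delta_k\subseteq\{1,\dots,n\}$. It is true if there are functions $y_j(\mathbf q)$, each depending only on the coordinates in $\Delta_j$, such that $\gamma(\mathbf q,\mathbf y(\mathbf q))$ holds for all $\mathbf q$. This problem is $\mathsf{NEXP}$-complete (Peterson & Reif, 1979).

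Let $r=2n+k$. Besides $T$, we use *mode* variables $\mathbf M=(M_1,\dots,M_{r-1})$ and

$$\mathbf V=(V_1,\dots,V_r)=(D_1,\dots,D_n,\ Q_1,\dots,Q_n,\ Y_1,\dots,Y_k).$$

Mode $e_l$ will force $V_l$ to precede $V_{l+1}$. In mode $\mathbf 0$, the variable $D_i$ erases $Q_i$ in world 1. The following conditions are required to hold surely.

- **(S1)** $\mathbf M(0)=\mathbf M(1)$.
- **(S2)** For each $l<r$: if $\mathbf M(1)=e_l$ and $V_l(1)=0$, then $V_{l+1}(0)=V_{l+1}(1)$.
- **(S3)** If $\mathbf M(1)=\mathbf 0$, then:
  - (a) $Q_i(1)=Q_i(0)\wedge\neg D_i(1)$ for all $i$;
  - (b) $Y_j(0)=Y_j(1)$ whenever $\mathbf D(1)=e_i$ with $i\notin\Delta_j$;
  - (c) $\gamma(\mathbf Q(0),\mathbf Y(0))$ holds.

Each of the following events is required to have positive probability.

- **(P1)** For each $l<r$: $\mathbf M(1)=e_l$ and $\mathbf V(1)=\mathbf 0$.
- **(P2)** For each $l<r$: $\mathbf M(1)=e_l$, $\mathbf V(1)=e_l$, and $V_{l+1}(0)=1$.
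- **(P3)** For each $\mathbf d\in\{\mathbf 0,e_1,\dots,e_n\}$ and $b\in\{0,1\}$: $\mathbf M(1)=\mathbf 0$, $\mathbf D(0)=\mathbf 0$, $\mathbf D(1)=\mathbf d$, and $\mathbf Q(0)=(b,\dots,b)$.

Suppose the instance is true. Use the order $T,\mathbf M,\mathbf V$, and give every variable its own independent fair coin, denoted $\xi$ in each equation. Let $T:=0$. Let $M_l=1$ exactly when $\xi=1$ and all earlier mode variables are 0.

- In mode $e_l$, put $V_l:=T\wedge\xi$ and $V_{l+1}:=\xi\wedge\neg V_l$.
- In mode $\mathbf 0$, let $D_i=1$ exactly when $T=\xi=1$ and all earlier $D$-variables are 0. Put $Q_i:=\xi\wedge\neg D_i$ and $Y_j:=y_j(\mathbf Q)$.

All values not specified are 0. In mode $\mathbf 0$ with $\mathbf D(1)=e_i$, the vectors $\mathbf Q(0)$ and $\mathbf Q(1)$ differ at most in coordinate $i$, which gives (S3b). The other sure conditions are immediate, and each event in (P1)–(P3) occurs for some choice of the coins.

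Conversely, suppose an IE model satisfies the formula. Call a table *possible* if it has positive probability. Let $\mathbf P$ be an initial segment of the causal order, and let $g,f$ be possible. Their *hybrid* uses the functions of $g$ on $\mathbf P$ and those of $f$ elsewhere. By independence it is possible, so it satisfies (S1)–(S3). Moreover:

> **(H)** In world $t$, the hybrid gives $\mathbf P$ the same values as $g$ does. Its other values are determined by these values, $t$, and $f$. In particular, if $g$ and $f$ give $\mathbf P$ the same values in world $t$, then the hybrid has the same world $t$ as $f$.

*The order.* Suppose $V_{l+1}$ precedes $V_l$, and let $\mathbf P$ end with $V_{l+1}$. Take $f$ from (P1) and $g$ from (P2). In world 1 they differ only at $V_l\notin\mathbf P$. By (H), their hybrid has $\mathbf M(1)=e_l$, $\mathbf V(1)=\mathbf 0$, and $V_{l+1}(0)=1$. This violates (S2). Thus $V_1,\dots,V_r$ occur in this order. We need no information on the positions of $T$ and $\mathbf M$.

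*The doubling.* For $\mathbf q\in\{0,1\}^i$ and $\mathbf d\in\{\mathbf 0,e_1,\dots,e_n\}$, a *$(\mathbf q,\mathbf d)$-table* is a possible table with

$$\mathbf M(1)=\mathbf 0,\qquad\mathbf D(0)=\mathbf 0,\qquad\mathbf D(1)=\mathbf d,\qquad(Q_1(0),\dots,Q_i(0))=\mathbf q.$$

We show by induction on $i\le n$ that all these tables exist. The case $i=0$ is (P3).

Assume the claim for some $i\le n$. Let $\mathbf P$ be the set of predecessors of $Q_{i+1}$ if $i<n$, and of $Y_1$ if $i=n$. It consists of $\mathbf D,Q_1,\dots,Q_i$ and possibly some of $T,\mathbf M$. Fix $b\in\{0,1\}$ and a table $f$ from (P3) for this $b$ and $\mathbf d=\mathbf 0$. Let $H(\mathbf q,\mathbf d)$ be the hybrid of a $(\mathbf q,\mathbf d)$-table with $f$. By (S1), (S3a), and (H):

1. World 0 of $H(\mathbf q,\mathbf d)$ depends only on $\mathbf q$. Call it $\omega(\mathbf q)$. Then $\omega(b,\dots,b)$ is world 0 of $f$.
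2. For $a\le i$, the tables $H(\mathbf q,e_a)$ and $H(\mathbf q\oplus e_a,e_a)$ have the same world 1, because the bit $q_a$ is erased there.

By item 2 and (S1), the mode is the same in $\omega(\mathbf q)$ and $\omega(\mathbf q\oplus e_a)$. The cube $\{0,1\}^i$ is connected and $f$ has mode $\mathbf 0$. So all these hybrids have mode $\mathbf 0$, and (S3) applies to them.

Let $i<n$. For $a\le i$, the two tables in item 2 have $D_{i+1}(1)=0$. By (S3a), $Q_{i+1}$ has the same value in $\omega(\mathbf q)$ and $\omega(\mathbf q\oplus e_a)$. By connectivity, this value is always $b$. Hence $H(\mathbf q,\mathbf d)$ is a $(\mathbf qb,\mathbf d)$-table. Since $b$ was arbitrary, the induction step is complete.

*The functions.* For $i=n$, let $y_j(\mathbf q)$ be the value of $Y_j$ in $\omega(\mathbf q)$. Item 2 and (S3b) give $y_j(\mathbf q)=y_j(\mathbf q\oplus e_a)$ for every $a\notin\Delta_j$. By (S3c), $\gamma(\mathbf q,\mathbf y(\mathbf q))$ holds for all $\mathbf q$. So the instance is true. ∎

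**Theorem 7.** *For IE models, counterfactual satisfiability is $\mathsf{NEXP}$-complete for each of the labels $base$, $lin$, $poly$, $base\langle\Sigma\rangle$, and $lin\langle\Sigma\rangle$, already with one treatment. For $poly\langle\Sigma\rangle$, satisfiability is $\mathsf{succ}\text{-}\exists\mathbb R$-complete on every layer.*

*Proof idea:* For the first five labels, each mechanism needs only polynomially many possible functions. After these exponentially long functions are guessed, only polynomially many real unknowns remain. See Appendix A.2. ∎

## 4 The Complexity of Counterfactual Satisfiability under Single-World Independence

In an SW model, the hybrid of two possible tables need not be possible. The hardness comes instead from the relation between the natural value of a treatment and its potential outcomes. The next lemma identifies this relation with the familiar condition of *weak ignorability*.

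**Lemma 8.** *Fix a causal order consisting of a tuple $\mathbf C$, then a variable $A$, then a tuple $\mathbf B$. Write $\mathbf B(a)$ for $\mathbf B(A{=}a)$. A distribution of $(\mathbf C,A,\mathbf B(0),\mathbf B(1))$ is produced by an SW model with this order if and only if*

$$A\perp\mathbf B(0)\mid\mathbf C\qquad\text{and}\qquad A\perp\mathbf B(1)\mid\mathbf C.\tag{3}$$

*Proof.* Consider an SW model, and let $\mathbf x=(\mathbf c,a,\mathbf b)$. The event $\mathbf C=\mathbf c$, $A=a'$, $\mathbf B(a)=\mathbf b$ says that the bits $f_i(\mathbf x)$ form the vector $(\mathbf c,a',\mathbf b)$. Its probability therefore factors as $u(\mathbf c)\,v(\mathbf c,a')\,w_a(\mathbf c,\mathbf b)$, which gives (3).

For the converse, recall that the law of any random bit vector is produced by some fully independent table. Given the vector, draw this table with fresh randomness, conditioned on its output being that vector. We call the result a *lift* of the vector. Its unconditional law is still fully independent.

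Draw $\mathbf C$. Independently, for every $\mathbf c$, draw a triple $(A_{\mathbf c},\mathbf B_{\mathbf c}(0),\mathbf B_{\mathbf c}(1))$ from the conditional law given $\mathbf C=\mathbf c$. Use constants if $\mathbf c$ has probability zero. Let $f_{\mathbf C}$ be a lift of $\mathbf C$, let $f_A(\mathbf c)=A_{\mathbf c}$, and let $f_{\mathbf B}(\mathbf c,a,\cdot)$ be a lift of $\mathbf B_{\mathbf c}(a)$.

This model produces the given distribution. For fixed $\mathbf c$ and $a$, the three objects $f_{\mathbf C}$, $f_A(\mathbf c)$, and $f_{\mathbf B}(\mathbf c,a,\cdot)$ are independent by (3). The first and the last have independent entries. Hence the model is SW. ∎

### 4.1 One Treatment

Condition (3) does not make $A$ independent of the *pair* $(\mathbf B(0),\mathbf B(1))$. It only equates marginals, and these equations express conservation of flow.

**Lemma 9.** *$\mathrm{SAT}^{base}_{\mathcal L_3}(\mathrm{SW})$ is $\mathsf{PSPACE}$-hard for formulas with one treatment.*

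*Proof.* Let a propositional formula $E(\mathbf w,\mathbf w')$ define a directed graph on $\{0,1\}^n$. It is $\mathsf{PSPACE}$-hard to decide whether a given vertex $\mathbf w_0$ lies on a directed cycle. Indeed, take the configuration graph of a halting deterministic polynomial-space machine, and add arcs from the accepting configurations to the initial one.

Use a treatment $A$ and variables $\mathbf B=(B_1,\dots,B_n)$. Let $\mathbf W=\mathbf B(0)$, and let $\mathbf W'$ be the bitwise complement of $\mathbf B(1)$. Require that surely

$$(A=0\ \to\ \mathbf W=\mathbf W')\ \wedge\ (A=1\ \to\ E(\mathbf W,\mathbf W')),$$

and that $\mathbb P(A{=}0)>0$ and $\mathbb P(A{=}1\wedge\mathbf W{=}\mathbf w_0)>0$.

In a model, $B_i(0)\ne B_i(1)$ has positive probability for every $i$, so $A$ is first in the causal order. By Lemma 8, $A\perp\mathbf W$ and $A\perp\mathbf W'$. The two vectors have the same law given $A=0$, and therefore also given $A=1$. So the weights $P(\mathbf W=\mathbf w,\mathbf W'=\mathbf w'\mid A=1)$ form a nonnegative circulation on the arcs of the graph. It has positive flow through $\mathbf w_0$ and decomposes into directed cycles, one of which contains $\mathbf w_0$.

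Conversely, take a simple cycle through $\mathbf w_0$. Let $\mathbf W$ be uniform on it, and let $A$ be an independent fair bit. Let $\mathbf W'$ be $\mathbf W$ if $A=0$, and the successor of $\mathbf W$ on the cycle if $A=1$. Then (3) holds with $\mathbf C$ empty, and Lemma 8 gives a model. ∎

**Theorem 10.** *For SW models and formulas with one treatment, counterfactual satisfiability is $\mathsf{PSPACE}$-complete for each of the labels $base$, $lin$, $poly$, $base\langle\Sigma\rangle$, and $lin\langle\Sigma\rangle$.*

*Proof idea:* Given $\mathbf C$, every distribution satisfying (3) is described by a circulation. Polynomially many cycles suffice, and each can be guessed one vertex at a time. See Appendix A.3. ∎

### 4.2 Two Treatments

With a second treatment, we can impose (3) in two separate parts of the table and couple the parts freely. We show that this suffices to simulate a whole list of independence statements.

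An *independence system* consists of:

- a tuple $\mathbf W$ of bits, some of which are required to be fair;
- a propositional formula $\gamma(\mathbf W)$, required to hold surely;
- statements $a_k(\mathbf W)\perp\mathbf b_k(\mathbf W)\mid\mathbf c_k(\mathbf W)$, where $a_k$ selects one bit and $\mathbf b_k,\mathbf c_k$ select subtuples.

It is *solvable* if some distribution of $\mathbf W$ meets all requirements. The following auxiliary lemma is in the spirit of the hardness of probabilistic independence logic (Bläser et al., 2024). We prove the form we need, representing unknowns by conditional probabilities as van der Zander et al. (2023) do.

**Lemma 11.** *Solvability of independence systems is $\mathsf{succ}\text{-}\exists\mathbb R$-hard.*

*Proof.* Take a succinct system (1), and fix a surjection $\tau:\{0,1\}^2\to\{1,2,3\}$. The tuple $\mathbf W$ contains an equation number $J\in\{0,1\}^N$, bits $\mathbf Z=(Z_1,Z_2,Z_3)$, a five-bit number $R$, and a selector $L\in\{0,1\}^2$. From these, a polynomial-size circuit computes

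- the selected bit $Z^*=Z_{\tau(L)}$ and its index $I=i_{\tau(L)}(J)$;
- the pair $\mathbf Z^-$ of the two other bits of $\mathbf Z$;
- the truth value $G$ of the event $G_J$ of Fact 1.

We add a bit to $\mathbf W$ for each gate, and $\gamma$ says that all gates are evaluated correctly. The remaining requirements are:

1. Each bit of $J$ is fair and independent of the tuple of earlier bits of $J$.
2. Each bit of $(R,L)$ is fair and independent of the tuple formed by $J$, $\mathbf Z$, and the earlier bits of $(R,L)$.
3. $Z^*\perp(J,L,\mathbf Z^-)\mid I$.
4. $G$ is fair and $G\perp J$.

Suppose (1) has a solution $\mu$. Draw $J,R,L$ uniformly and independently. Given these, draw the $Z_t$ independently with $\mathbb E(-1)^{Z_t}=\mu_{i_t(J)}$. Requirements 1 and 2 hold. Given $(J,L,\mathbf Z^-)$, the mean of $(-1)^{Z^*}$ is $\mu_I$, which proves requirement 3. Fact 1 gives requirement 4.

Conversely, suppose all requirements hold. Then $J$ is uniform, and $(R,L)$ is uniform and independent of $(J,\mathbf Z)$. Put $\mu_i=\mathbb E[(-1)^{Z^*}\mid I=i]$, and put $\mu_i=0$ for indices that never occur. Fix $j$ and $t$, and apply requirement 3 with a value of $L$ that selects $t$. Since $L$ is independent of $(J,\mathbf Z)$, we obtain

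$$\mathbb E\big[(-1)^{Z_t}\ \big|\ J=j,\ (Z_{t'})_{t'\ne t}\big]=\mu_{i_t(j)}.$$

Given $J=j$, each $Z_t$ is thus independent of the pair of other bits, so the three bits are mutually independent. By Fact 1 and requirement 4, the $j$th equation holds. ∎

**Theorem 12.** *For SW models, counterfactual satisfiability is $\mathsf{succ}\text{-}\exists\mathbb R$-complete for all six labels, already with two treatments.*

*Proof.* For membership, let $[\mathbf x_{-i}]$ set all variables except $X_i$ according to $\mathbf x$. An SCM is an SW model exactly when it satisfies

$$\sum_{\mathbf x}\sum_{\mathbf y}\Big(\mathbb P\big(\textstyle\bigwedge_i[\mathbf x_{-i}]X_i{=}y_i\big)-\prod_i\mathbb P\big([\mathbf x_{-i}]X_i{=}y_i\big)\Big)^2=0.$$

This is an $\mathcal L_3^{poly\langle\Sigma\rangle}$ formula of polynomial size, and we conjoin it with the input. Satisfiability of such formulas over arbitrary SCMs is in $\mathsf{succ}\text{-}\exists\mathbb R$ (Dörfler et al., 2025, Sec. 4).

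For hardness, take an independence system. By repeating statements, index them by $k\in\mathbb Z_{2^\kappa}$, where $\kappa\ge1$ and $2^\kappa$ is polynomially bounded. We use treatments $S,A$ and tuples $\mathbf C,\mathbf B$, each of length $\kappa+|\mathbf W|$. Abbreviate

$$\mathbf C^s=\mathbf C(S{=}s),\qquad A^s=A(S{=}s),\qquad\mathbf B^s(a)=\mathbf B(S{=}s,A{=}a).$$

We read $\mathbf B^0(0)$ as a pair $(K,\mathbf W)$ with $K\in\mathbb Z_{2^\kappa}$. The formula says that $A^0$ and the designated bits of $\mathbf W$ are fair, and that the following hold surely. Shorter tuples are padded with zeros.

- **(T1)** $\gamma(\mathbf W)$, and $\mathbf C(S{=}s,A{=}a)=\mathbf C^s$ for all $s,a$.
- **(T2)** $\mathbf C^0=\mathbf 0$ and $\mathbf B^0(1)=(K+A^0,\mathbf W)$.
- **(T3)** $\mathbf C^1=(K,\mathbf c_K(\mathbf W))$, $A^1=a_K(\mathbf W)$, and $\mathbf B^1(0)=\mathbf b_K(\mathbf W)$.
- **(T4)** $\mathbf B^1(1)$ is the bitwise complement of $\mathbf B^1(0)$.

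A case distinction over the values of $K$ turns this into a basic formula of polynomial size.

Suppose an SW model satisfies it. By (T4), all of $\mathbf B$ comes after $A$. Split $\mathbf C$ into the part $\mathbf C_<$ before $A$ and the part $\mathbf C_>$ after $A$. Substituting $S=s$ into the table gives an SW model on the other variables. Lemma 8 and (T1) then give $A^s\perp(\mathbf C_>^s,\mathbf B^s(a))\mid\mathbf C_<^s$. Moving $\mathbf C^s_>$ into the condition yields

$$A^s\perp\mathbf B^s(a)\mid\mathbf C^s\qquad\text{for all }s,a\in\{0,1\}.\tag{4}$$

For $s=0$, this says that the fair bit $A^0$ is independent of $(K,\mathbf W)$ and also of $(K+A^0,\mathbf W)$. Comparing the cases $A^0=0$ and $A^0=1$ shows that $(K,\mathbf W)$ and $(K+1,\mathbf W)$ have the same law. Hence $K$ is uniform and independent of $\mathbf W$.

For $s=1$ and $a=0$, statement (4) reads

$$a_K(\mathbf W)\perp\mathbf b_K(\mathbf W)\mid\big(K,\mathbf c_K(\mathbf W)\big).$$

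Conditioning on $K=k$ does not change the law of $\mathbf W$, and it gives the $k$th statement of the system. So the system is solvable.

Conversely, draw $\mathbf W$ from a solution, together with a uniform $K$ and a fair $A^0$, all independent. Put $\mathbf B^0(0)=(K,\mathbf W)$ and use (T2)–(T4) to define the two quadruples $(\mathbf C^s,A^s,\mathbf B^s(0),\mathbf B^s(1))$. They satisfy (4): for $s=0$ because $K$ is uniform, and for $s=1$ because all statements of the system hold.

By Lemma 8, the law of the $s$th quadruple is produced by a random SW table $f^s$ with the order $\mathbf C,A,\mathbf B$. Draw each $f^s$ conditioned on producing the quadruple already drawn. This preserves its unconditional law. Finally, place $S$ first, give it a constant mechanism, and let the other variables use $f^s$ when $S=s$. A fixed assignment $\mathbf x$ consults only one of $f^0,f^1$, so this is an SW model. It satisfies the formula by construction. ∎

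**Corollary 13.** *For basic or linear terms without summation, the following hold unconditionally.*

1. *For both IE and SW models, counterfactual satisfiability is not in $\mathsf{NP}$. It is therefore not reducible to probabilistic satisfiability.*
2. *For SW models, counterfactual satisfiability is not reducible to interventional satisfiability.*

*Proof.* Combine Proposition 3 and Theorems 5, 7, and 12 with $\mathsf{NP}\ne\mathsf{NEXP}$ (the nondeterministic time hierarchy theorem) and $\exists\mathbb R\ne\mathsf{succ}\text{-}\exists\mathbb R$. ∎

The last reduction also shows how hard it is to tell whether a conclusion drawn from independent errors needs their cross-world part.

**Corollary 14.** *Deciding whether a basic formula with two treatments is valid in all SW models is $\mathsf{co}\text{-}\mathsf{succ}\text{-}\exists\mathbb R$-hard, even under the promise that it is valid in all IE models.*

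*Proof.* We negate the formulas of Theorem 12, so it suffices to show that they have no IE model. In such a model, all predecessors of $A$ would lie in $\{S\}\cup\mathbf C$. Since $\mathbf C^0=\mathbf 0$, the bit $A^0$ would surely equal a fixed entry of $f_A$. The pair $(\mathbf B^0(0),\mathbf B^0(1))$ is computed without $f_A$, so it would be independent of $A^0$. But by (T2) this pair determines the fair bit $A^0$, a contradiction. ∎

## 5 Discussion

Dörfler et al. (2025) obtained an increase of complexity across the PCH by making the formulas succinct. We have shown that an increase also arises for the simplest formulas once hidden confounding is excluded. For basic and linear terms, summation then adds nothing to the complexity class of the counterfactual layer.

The two formalizations of no confounding admit exactly the same interventional distributions, yet their counterfactual problems are hard for different reasons. Independent errors force exponentially many combinations of mechanisms, but polynomially many real parameters suffice. Single-world independence permits couplings across worlds, and with two treatments these encode polynomial systems with exponentially many unknowns.

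We have considered binary variables only. The circulation argument behind Theorem 10 uses that the treatment has two values, and we leave open the complexity for SW models with a single three-valued treatment.

## A Technical Details and Proofs

If $\varphi$ has no summation, its *linear parts* are its primitives. If $\varphi$ is basic or linear with summation, they are the two sides of each inequality. In both cases there are $m\le|\varphi|$ linear parts. Each is a linear function of the distribution of the table, and their values determine whether $\varphi$ holds. The support reductions below adapt the small-model argument of Fagin et al. (1990).

### A.1 Proofs of Section 3.2

Call a node $w$ *fractional* if $0<p_w<1$.

**Lemma 15.** *If a Layer 2 formula with $n$ variables and $m$ linear parts has an SW model, then it has an IE model with at most $mn$ fractional nodes.*

*Proof.* Fix a level, and hold the numbers $p_w$ on all other levels constant. By (2), each linear part is an affine function of the numbers on this level. The choices in $[0,1]$ that preserve all $m$ values form a nonempty polytope, cut out of a cube by $m$ affine equations. A vertex of it has at most $m$ fractional coordinates. Move to such a vertex on each level in turn, and take the fully independent table with the resulting numbers. ∎

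*Proof of Theorem 5.* By Proposition 3, the problems for IE and SW coincide.

*Without summation.* Hardness is Lemma 4. For membership, consider a model from Lemma 15. Under any intervention, the outcomes of positive probability are the leaves of a binary tree that branches only at fractional nodes. There are thus at most $mn+1$ of them.

A real RAM guesses a causal order, a set $\Omega$ of at most $m(mn+1)$ outcomes, and numbers $p_w\in[0,1]$ for all their proper prefixes. For each intervention $\alpha$ used in $\varphi$, possibly the empty one, it checks that the products (2) sum to 1 over those $\mathbf x\in\Omega$ that agree with $\alpha$. It then evaluates the primitives by summing over $\Omega$, and checks $\varphi$.

A satisfiable formula is accepted for the right guess. Conversely, extend an accepted guess arbitrarily to the other nodes. Outcomes outside $\Omega$ then have probability zero under each intervention in $\varphi$, so the evaluation was correct. The problem is therefore in $\exists\mathbb R$.

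*With summation.* Dörfler et al. (2025, Sec. 3.2) reduce quantified Boolean formulas to $\mathcal L_2^{base\langle\Sigma\rangle}$. True instances yield formulas with a deterministic model, and false instances yield formulas with no model. Deterministic models are IE, so $\mathsf{PSPACE}$-hardness carries over.

For membership, distribute summation over addition. Each linear part becomes a sum of polynomially many terms $t=\sum_{\mathbf y}\mathbb P([\alpha_{\mathbf y}]\delta_{\mathbf y})$. The index set $S_t$ of the intervened variables does not depend on $\mathbf y$. By (2),

$$t=\sum_{\mathbf x}\nu_t(\mathbf x)\prod_{i\notin S_t}P\big(f_i(\mathbf x)=x_i\big),\tag{5}$$

where $\nu_t(\mathbf x)$ counts the $\mathbf y$ for which $\mathbf x$ agrees with $\alpha_{\mathbf y}$ and satisfies $\delta_{\mathbf y}$. This number can be computed in polynomial space.

Guess a causal order and a set $\Gamma$ of at most $mn$ nodes, whose numbers $p_w$ are kept as real unknowns. Traverse the tree of all nodes depth first. On entering a node $w\notin\Gamma$, guess $p_w\in\{0,1\}$ and keep it until its subtree is finished.

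At a leaf $\mathbf x$, the product in (5) is either zero or equal to the product of its factors from $\Gamma$. The latter product is determined by $t$, the longest prefix of $\mathbf x$ in $\Gamma$, and the next bit of $\mathbf x$. It equals 1 if there is no such prefix. So at most $2mn+1$ nonzero products occur for each $t$. Keep a counter for each of them, and add $\nu_t(\mathbf x)$ to the appropriate counter unless the product is zero. The counters have polynomially many bits.

After the traversal, each $t$ is an expression of polynomial size in the unknowns. We decide in polynomial space whether values in $[0,1]$ satisfy $\varphi$. Each node is entered once, so an accepting run describes a model. By Lemma 15, every satisfiable formula has an accepting run. Savitch's theorem completes the proof. ∎

### A.2 Proofs of Section 3.3

*Proof of Theorem 7.* For the first five labels, hardness is Lemma 6. For membership, take an IE model and hold the laws of all functions except $f_i$ constant. The vector of linear parts is a convex combination of vectors in $\mathbb R^m$, one for each value of $f_i$. By Carathéodory's theorem, the law of $f_i$ can be replaced by one supported on at most $m+1$ functions without changing this vector. Do this for $i=1,\dots,n$.

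In exponential time, guess the causal order and the truth tables of these $n(m+1)$ functions. Introduce a real unknown for the probability of each. By enumerating the $(m+1)^n$ combinations and expanding all sums, write each linear part as a polynomial of degree at most $n$ in these unknowns.

Substitute these polynomials into $\varphi$, and require that the unknowns of each mechanism form a distribution. The resulting ETR sentence has exponential length, but its number of variables, number of polynomials, and degree are polynomially bounded. Renegar's algorithm decides it in exponential time. This proves membership in $\mathsf{NEXP}$.

For $poly\langle\Sigma\rangle$, expand all sums first and take the resulting primitives as the linear parts. Now $m$ is exponential, but $(m+1)^n$ is still $2^{\mathrm{poly}(|\varphi|)}$. A nondeterministic real RAM can guess the functions and their probabilities and evaluate $\varphi$ in exponential time. Hence the problem is in $\mathsf{succ}\text{-}\exists\mathbb R$. Hardness holds already on Layer 1, by Proposition 3 and Bläser et al. (2024, Theorem 6). ∎

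### A.3 Proofs of Section 4.1

*Proof of Theorem 10.* Hardness is Lemma 9. For membership, let $A$ be the treatment, $\mathbf C$ its predecessors, and $\mathbf B$ the remaining variables. Under $[A{=}a]$ the variables take the values $(\mathbf C,a,\mathbf B(a))$, and without intervention they take the values $(\mathbf C,A,\mathbf B(A))$. The vector of linear parts therefore equals

$$\mathbb E\,g\big(\mathbf C,A,\mathbf B(0),\mathbf B(1)\big)$$

for a function $g$ into $\mathbb N^m$. Its values have polynomially many bits and can be computed in polynomial space. By Lemma 8, the admissible distributions are exactly those satisfying (3).

Changing only the marginal of $\mathbf C$, within its support, preserves (3). By Carathéodory's theorem, we may assume that $\mathbf C$ takes at most $m+1$ values.

Fix such a value $\mathbf c$. Put $\pi_{\mathbf c}=P(A=1\mid\mathbf c)$, and let $\lambda_a$ be the law of $(\mathbf B(0),\mathbf B(1))$ given $\mathbf c$ and $A=a$. If one $\lambda_a$ is undefined, set it equal to the other. Condition (3) says that $\lambda_0$ and $\lambda_1$ have equal first marginals and equal second marginals. Conversely, any such pair satisfies (3) for every $\pi_{\mathbf c}\in[0,1]$.

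Take a left and a right copy of $\{0,1\}^{|\mathbf B|}$. Put weight $\lambda_0(\mathbf b,\mathbf b')$ on the arc from left $\mathbf b$ to right $\mathbf b'$, which we call an arc of type 0. Put weight $\lambda_1(\mathbf b,\mathbf b')$ on the reverse arc, of type 1. The marginal conditions say precisely that these weights form a circulation.

Thus $(\lambda_0,\lambda_1)$ is a convex combination of directed simple cycles, where a cycle of length $2\ell$ has weight $1/\ell$ on each arc. The conditional expectation of $g$ for one such cycle is

$$\frac{(1-\pi_{\mathbf c})\,\sigma_0+\pi_{\mathbf c}\,\sigma_1}{\ell},\tag{6}$$

where $\sigma_a$ is the sum of $g(\mathbf c,a,\mathbf b,\mathbf b')$ over the arcs of type $a$ in the cycle. With $\pi_{\mathbf c}$ fixed, Carathéodory's theorem shows that $m+1$ cycles suffice for each $\mathbf c$.

The algorithm guesses the set $\mathbf C$ and at most $m+1$ distinct values $\mathbf c$. For each value, it guesses at most $m+1$ nonempty closed walks of length at most $2^{n+1}$. It does so one vertex at a time, storing only the first vertex, the current vertex, and $\ell,\sigma_0,\sigma_1$. Finally, it asks whether there are probabilities for the values $\mathbf c$, numbers $\pi_{\mathbf c}\in[0,1]$, and convex weights for the walks such that the linear parts obtained from (6) satisfy $\varphi$. This is an ETR sentence of polynomial size.

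By the above, every satisfiable formula has an accepting run. Conversely, closed walks define circulations, so an accepting run yields a distribution satisfying (3), and hence an SW model of $\varphi$. The algorithm uses nondeterministic polynomial space, so the problem is in $\mathsf{PSPACE}$. ∎
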